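# An Inverse-Square Law for the Loss of Finite-Window Feedback Encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gorantla and Coleman showed that, under the sequential information gain cost, a feedback encoder needs only the current state of a Markov source. They also identified the optimum with the maximum of cost-penalized mutual information. We show that this identification fails when the maximum is taken over all causal encoders, and we measure the failure when the state is a window of $k$ symbols of an i.i.d. source. We assume finite alphabets, a positive channel matrix with linearly independent rows, a full-support optimal input at the rate of the source, and a positive input price below the slope of the capacity-cost function at that rate. The loss per symbol then lies, up to $o(k^{-2})$, between $K/k^2$ and $\pi^2K/k^2$, for an explicit single-letter constant $K\ge0$. The upper constant is exact if and only if a source-and-noise variance is at least a certain output variance. This holds, with $K>0$, for every Bernoulli source and binary symmetric channel in our setting. When it fails, the encoder does strictly better by hiding part of its backlog from the decoder.

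## I. Introduction

Control theory and information theory give different advice about an encoder's memory. Structural results from control say that a causal encoder may discard all but the current state of a Markov source. Coding theorems store past symbols, so that a later channel use can carry what an earlier one did not.

The sequential information gain cost of Gorantla and Coleman [1] appears to reconcile the two. It is additive, so a current-state encoder is optimal for it. For such an encoder its expected sum is $-I(W^n;Y^n)$. Theorem V.3 of [1] accordingly gives the optimal cost as

$$\min_e J_n(e),\qquad J_n(e)=-I(W^n;Y^n)+\alpha\sum_{i=1}^n\mathbb E\,\eta(X_i). \tag{1}$$

The derivation establishes (1) with the minimum restricted to current-state encoders. Over all causal encoders, (1) is false.

The natural repair is to enlarge the state to the last $k$ source symbols. This paper determines how far that repair goes.

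### A. Example: Two Uses of a Binary Symmetric Channel

Let $W_1,W_2$ be independent Bernoulli($w$) bits with $0<w<1/2$. Let the crossover probability lie in $(0,1/2)$, and let $\alpha=0$. A current-symbol encoder can send only $W_i$, its complement or a constant, so $X_i=W_i$ is optimal in that class.

Now send $X_1=W_1$ and $X_2=W_1\oplus W_2$. Given either value of $Y_1$, the input $X_2$ is strictly closer to uniform than $W_2$ is. Hence $H(Y_2|Y_1)$ increases strictly, and so does $I(W^2;Y^2)$.

### B. Related Work

The reduction to current-state encoders goes back to Witsenhausen [2] and to Walrand and Varaiya [3]. A similar reduction is stated for directed information in [4]. For a static message point, posterior matching maximizes mutual information [5], and the maximizers are studied in [6]. Limited lookahead is treated in [7], reliability of streaming in [8], and finite windows of channel outputs in [9]. We know of no earlier bound on the loss in (1) caused by a finite source window.

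Inverse-square laws are known for the tradeoff between power and buffer delay [10]. Drift control of a fully observed Brownian motion in an interval is solved in [11]. The constant $\pi^2$ and the tangent drift come from the classical minimization of Fisher information on an interval [12]. We use these ideas. Our problem differs in that the code determines the variance of the backlog, and only the drift visible to the decoder is charged.

In block coding the source and channel dispersions add [13], and feedback can exploit fluctuations in cost [14]. Our dispersion contains a difference of standard deviations. Related effects of matching information variances occur for finitary codes [15] and in resource conversion [16]. Our code applies error retransmission, as in [17], [18], to block statistics. Its error analysis adapts the classical argument for random trellis codes [19].

### C. Paper Outline and Main Results

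**Sections II and III** give the notation and assumptions. They define the loss $\Delta_k$ and the single-letter quantities $a,b,c,K$.

**Section IV** states the main theorem. Under those assumptions:

- every limit point of $k^2\Delta_k$ lies in $[K,\pi^2K]$;
- $k^2\Delta_k\to\pi^2K$ if and only if $a\ge b$.

**Section V** proves the lower bounds. The sharp one adds an artificial queue to the backlog, which cancels the fluctuation of the outputs.

**Section VI** constructs the codes, including the improvement for $a<b$.

**Section VII** shows that $a>b$, $a<b$ and $K=0$ all occur.

**Section VIII** concludes. The appendices prove four lemmas.

## II. Definitions and Notations

- Logarithms are natural, $w_i^j=(w_i,\dots,w_j)$ and $w^j=w_1^j$.
- $\mathbb P(Y^t)$ is the probability mass function of $Y^t$ evaluated at $Y^t$. Conditional versions are written likewise.
- $\mathcal F_t=\sigma(W^t,Y^t)$ and $\mathcal Y_t=\sigma(Y^t)$.
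- $\|\cdot\|$ is the $L^2$ norm of a random variable.
- For a process $A$ on a horizon $n$, we write $\langle A\rangle=n^{-1}\sum_{t=1}^n\mathbb EA_t$ and $\|A\|_s=\langle|A|^s\rangle^{1/s}$.
- Unless stated otherwise, $O(\cdot)$ and $o(\cdot)$ refer to $k\to\infty$ with the other design parameters fixed.

## III. Problem Setup

**Source and channel.** All alphabets are finite. The source is i.i.d. with a strictly positive law $P_W$ and entropy $H>0$. The channel $P(y|x)$ is memoryless, with noiseless feedback. The input cost $\eta$ is not constant. We assume the following throughout.

- **(A1)** $P(y|x)>0$ for all $x,y$, and the rows $P(\cdot|x)$ are linearly independent.
- **(A2)** There are a strictly positive input law $p$ and a number $\alpha_0>0$ such that, with $q=pP$ and $L=\mathbb E_p\eta$,
$$D(P(\cdot|x)\|q)=H+\alpha_0(\eta(x)-L)\quad\text{for all }x. \tag{2}$$
- **(A3)** $\theta:=\alpha/\alpha_0\in(0,1)$.

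Condition (2) says that the capacity-cost function has value $H$ and slope $\alpha_0$ at $L$, and is attained there by $p$.

**Window encoders.** Let $S_i=W_{i-k+1}^i$, with fixed dummy symbols before time 1. A *$k$-window encoder* has the form $X_i=e_i(S_i,Y^{i-1})$. Define

$$\Delta_k=\lim_{n\to\infty}\frac1n\min_{k\text{-window }e}J_n(e)-(\alpha L-H).$$

Encoders can be concatenated, so the minimum is subadditive in $n$. The limit therefore exists and equals the infimum over $n$. Clearly $\Delta_k$ is nonincreasing in $k$.

**Lemma III.1.** *Every deterministic causal encoder satisfies*

$$J_n(e)-n(\alpha L-H)=(1-\theta)H(W^n|Y^n)+\theta D(P_{Y^n}\|q^n). \tag{3}$$

*Proof.* By (2),
$$I(W^n;Y^n)=nH+\alpha_0\sum_i(\mathbb E\eta(X_i)-L)-D(P_{Y^n}\|q^n).$$
Use this to eliminate the input cost from $J_n$, and substitute $I(W^n;Y^n)=nH-H(W^n|Y^n)$. ∎

We will show that $\Delta_k\to0$. By (3), $\alpha L-H$ is then the optimum per symbol over all causal encoders, and $\Delta_k$ is the loss due to the window.

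**The information gain cost.** Regard $(S_i)$ as a Markov source with transition operator $\Phi$. In [1] the decoder announces beliefs $Z_i$ and pays $-\log[Z_i(S_i)/(\Phi Z_{i-1})(S_i)]$, in addition to $\alpha\eta(X_i)$.

By data processing, the true posterior is the best announcement. It makes the expected logarithmic cost $-\sum_iI(S_i;Y_i|Y^{i-1})$. With the decoder fixed, the encoder controls the Markov chain $(S_i,Y^{i-1})$, so a window encoder is optimal. For a window encoder the sum of informations is $I(W^n;Y^n)$.

Thus the arguments of [1] give the optimal cost per symbol as $\alpha L-H+\Delta_k$. The error in the unrestricted reading of (1) is exactly $\Delta_k$ per symbol.

**The dispersion.** Work in $L^2$ of the law $P_W(w)p(x)P(y|x)$, and put

$$h(w,x,y)=-\log P_W(w)-\log\frac{P(y|x)}{q(y)}.$$

Let $\mathcal N$ be the space of functions of $y$ whose conditional mean given $X$ vanishes. Its orthogonal complement among functions of $y$ consists of the functions $\mathbb E[f(X)|Y]$.

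By (A1), every function of $x$ is the conditional mean of a function of $y$. So there is a unique $\psi(y)$ orthogonal to $\mathcal N$ with

$$\mathbb E[\psi(Y)|X=x]=\alpha_0(\eta(x)-L)=-\mathbb E[h|X=x].$$

Let $\chi(y)$ be the orthogonal projection of $h$ on $\mathcal N$, and let $\xi=h+\psi-\chi$. All these functions have mean zero, and $\chi$ is orthogonal to both $\xi$ and $\psi$. Define

$$a=\|\xi\|,\quad b=\|\psi\|,\quad c=\|\chi\|,\qquad V=(a-b)^2+c^2,\qquad K=\frac{\theta V^2}{2b^2H^2}.$$

We have $b>0$ because $\eta$ is not constant. We have $a>0$ because $\xi=0$ would make $P(y|x)$ independent of $x$. Finally, put $r=kH$.

## IV. Main Result

**Theorem IV.1.** *Under (A1)–(A3),*

$$K\le\liminf_{k\to\infty}k^2\Delta_k\le\limsup_{k\to\infty}k^2\Delta_k\le\pi^2K.$$

*If $a\ge b$, then $k^2\Delta_k\to\pi^2K$. If $a<b$, then $\limsup k^2\Delta_k<\pi^2K$.*

In particular, if $V>0$, no finite window attains the unrestricted optimum.

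The theorem combines Theorems V.2 and VI.4. Both use the following lemma on keeping a random walk inside an interval.

**Lemma IV.2.** *For each $\omega>\pi$ there are $z_*<1/2$ and a smooth odd increasing function $g$ on $(-z_*,z_*)$ with the following properties. As $\omega\downarrow\pi$, $g(z)\to\pi\tan\pi z$ locally uniformly on $(-1/2,1/2)$.*

*Fix $v,C>0$ and put $G(z)=\int_0^zg$. In any filtration, start from $z_0=0$ and set*

$$z_j=z_{j-1}+\frac{N_j-U_j}{\rho},\qquad U_j=\frac v\rho\big(g(z_{j-1})+\varpi_j\big),$$

*resetting $z_j$ to $0$ whenever $G(z_j)>\log^2\rho$. Suppose that $\varpi_j\in[-1,1]$ is predictable and that $N_j$ is adapted with $|N_j|\le C$. Suppose also that, given the past, $N_j$ has mean at most $\rho^{-3/2}$ in absolute value and second moment at most $v$.*

*Then, as $\rho\to\infty$, uniformly in $n$ and $j$:*

1. *$|U_j|=O(\rho^{-1}\log^4\rho)$, and $\sum_{j\le n}\mathbb EU_j^2\le(v/\rho)^2\sum_{j\le n}(\omega^2+\mathbb E\varpi_j^2+o(1))$.*
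2. *The expected number of resets in $n$ steps is $O(n\rho^{-10})$.*
3. *$\mathbb P(|z_j|\le2/5)\ge1/3$ for large $\rho$.*

The proof is in Appendix A.

## V. Lower Bounds

Choose $n\ge k^{10}$ and a $k$-window encoder whose cost per symbol is within $k^{-3}$ of the limiting optimum. For a lower bound we may pass to a subsequence on which $\Delta_k=O(k^{-2})$.

The *backlog* is $Q_t=-\log\mathbb P(S_t|Y^t)$. Let $q_t$ be the law of $Y_t$ given $Y^{t-1}$, and set

$$D_t=D(q_t\|q),\qquad\lambda_t=\log\frac{q_t(Y_t)}{q(Y_t)},\qquad 1_t=1\{D_t\le k^{-1/2}\},$$

$$u_t=1_t\,\mathbb E[\psi(Y_t)|\mathcal Y_{t-1}],\qquad\beta_t=1_t\big(\psi(Y_t)-\lambda_t+D_t\big)-u_t.$$

Write $h_t,\xi_t,\chi_t$ for $h,\xi,\chi$ evaluated at $(W_t,X_t,Y_t)$.

**Lemma V.1.** *We have $\langle D\rangle=O(k^{-2})$, $\langle1-1_t\rangle=O(k^{-3/2})$, and*

$$Q_t-Q_{t-1}=\xi_t+\chi_t-\beta_t-u_t+R_t, \tag{4}$$

*where the following hold.*

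- *(a) $Q_t\ge0$, and $\mathbb E(Q_t-r)_+^4=O(k^2)$ uniformly in $t$.*
- *(b) $\|R\|_1=O(k^{-3/2})$, $\|R\|_{4/3}=o(1/k)$ and $\|R\|_2=o(1)$.*
- *(c) $\|u\|_2=O(1/k)$ and $\Delta_k\ge\theta\|u\|_2^2/(2b^2)-o(k^{-2})$.*
- *(d) $\beta_t$ is a $\mathcal Y$-martingale difference. When $1_t=1$, we have $\beta_t=\psi(Y_t)+O(k^{-1/4})$ and $q_t=q+O(k^{-1/4})$.*
- *(e) $\xi_t$ and $\chi_t$ are $\mathcal F$-martingale differences. For each real $s$ there is a function $\upsilon(y)$, independent of $k$ and with $\mathbb E_q\upsilon=0$, such that*
$$\mathbb E[(\xi_t+s\chi_t)^2|\mathcal F_{t-1}]=a^2+s^2c^2+\mathbb E[\upsilon(Y_t)|\mathcal F_{t-1}]. \tag{5}$$

*Proof.* Let $\zeta_t=-\log\mathbb P(W_{t-k}|S_t,Y^t)\ge0$. Since $X_t$ is a function of $(S_t,Y^{t-1})$, Bayes' rule gives

$$\mathbb P(S_{t-1},W_t|Y^t)=\mathbb P(S_{t-1}|Y^{t-1})\,P_W(W_t)\,P(Y_t|X_t)/q_t(Y_t).$$

Hence $Q_t-Q_{t-1}=h_t+\lambda_t-\zeta_t$. This is (4) with

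$$R_t=-\zeta_t+1_tD_t+(1-1_t)(\lambda_t-\psi(Y_t)).$$

Also $-\log\mathbb P(W^n|Y^n)=\sum_t(h_t+\lambda_t)=Q_n+\sum_t\zeta_t$. So (3) and (A3) give $\langle\zeta\rangle+\langle D\rangle=O(k^{-2})$. Markov's inequality then bounds $\langle1-1_t\rangle$.

(a) The ratio $\mathbb P(S_t)/\mathbb P(S_t|Y^t)$ has mean at most one. So $Q_t$ exceeds $-\log\mathbb P(S_t)+x$ with probability at most $e^{-x}$. Now apply Hoeffding's inequality to $-\log\mathbb P(S_t)$.

(b) By (A1), $\lambda_t$ and $D_t$ are bounded, and the first estimate follows. Moreover $\mathbb P(\zeta_t>x)=O(e^{-x})$. Splitting at $10\log k$ gives $\langle|R|^s\rangle=O(k^{-3/2}\log k)$ for $1\le s\le2$, which yields the other two.

(c) When $1_t=1$, Cauchy–Schwarz and a Taylor expansion give
$$u_t^2\le b^2\sum_y\frac{(q_t(y)-q(y))^2}{q(y)}\le(2b^2+o(1))D_t.$$
Combine this with (3).

(d) We have $\mathbb E[\lambda_t|\mathcal Y_{t-1}]=D_t$. The estimates follow from Pinsker's inequality.

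(e) The function $\xi+s\chi$ is the sum of $-\log P_W(w)-H$ and a function of $(x,y)$ that is centered for each $x$. The channel is memoryless, so the two parts are conditionally orthogonal even when $X_t$ depends on $W_t$. The left side of (5) is therefore the conditional mean of a fixed function of $X_t$. That function has $p$-average $a^2+s^2c^2$, and (A1) represents its centered part as $\mathbb E[\upsilon(Y)|X]$. ∎

The difficulty in (4) is that $\xi$ and $\beta$ are martingale differences in different filtrations. We handle it in two ways, one for each filtration.

**Theorem V.2.** *Under (A1)–(A3),*

$$\liminf_{k\to\infty}k^2\Delta_k\ge\frac{\theta}{2b^2H^2}\Big(\max\big\{V,\ \pi[(a-b)_+^2+c^2]\big\}\Big)^2.$$

*Proof.* By Lemma V.1(c), it suffices to bound $\liminf r\|u\|_2$ below by each term of the maximum.

*Step 1: the bound $V$.* Put

$$\hat Q_t=\mathbb E[Q_t|\mathcal Y_t]-r/2,\qquad\tilde Q_t=Q_t-\mathbb E[Q_t|\mathcal Y_t],\qquad\nu_t=\mathbb E[\tilde Q_{t-1}+\xi_t|\mathcal Y_t],$$

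and $\hat R_t=\mathbb E[R_t|\mathcal Y_t]$. Then $\nu_t$ is a $\mathcal Y$-martingale difference, and (4) splits into

$$\tilde Q_t-(R_t-\hat R_t)=\tilde Q_{t-1}+\xi_t-\nu_t, \tag{6}$$

$$\hat Q_t-\hat R_t=(\hat Q_{t-1}-u_t)+(\nu_t+\chi_t-\beta_t). \tag{7}$$

Square each identity and average over time. By (a), (b) and Hölder's inequality with exponents $4$ and $4/3$, the terms containing $R$ or $\hat R$ are $o(1)$. The telescoping terms are $O(k^2/n)$.

By (d) and (5), the quantities $\|\xi\|_2,\|\beta\|_2,\|\chi\|_2$ tend to $a,b,c$, while $\langle\xi\chi\rangle$ and $\langle\beta\chi\rangle$ tend to zero. Also $\langle\nu\chi\rangle=\langle\xi\chi\rangle$.

In (6), $\xi_t$ is orthogonal to $\tilde Q_{t-1}$, and $\nu_t$ is an orthogonal projection of their sum. Hence $\|\nu\|_2\to a$. Then (7) gives

$$2\langle\hat Q_{t-1}u_t\rangle\ge\|\nu-\beta\|_2^2+c^2-o(1)\ge V-o(1).$$

By (a), $\|\hat Q_{t-1}\|_2\le r/2+O(\sqrt k)$. Cauchy–Schwarz yields $r\|u\|_2\ge V-o(1)$.

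*Step 2: an artificial queue.* Fix $\kappa>0$, $0<\omega_0<\pi<\omega$ and $v>b^2+\kappa^2c^2$. By (d), Lemma IV.2 applies in the filtration $\mathcal Y$ with

$$N_t=\beta_t+\kappa1_t\chi_t,\qquad\rho=\kappa r,\qquad\varpi=0.$$

It gives a process $z_t$ whose drift satisfies $\|U\|_2\le(\omega+o(1))v/(\kappa r)$.

Put $r'=(1+\kappa)r$ and $A_t=(Q_t-r/2+\rho z_t)/r'$. In this sum $\beta_t$ cancels:

$$r'(A_t-A_{t-1})=M_t-(u_t+U_t)+R'_t,\qquad M_t=\xi_t+(1+\kappa)\chi_t.$$

The remainder $R'_t$ consists of $R_t$, the term $-\kappa(1-1_t)\chi_t$ and the resets. So $\|R'\|_1=O(k^{-3/2})$. Now $M_t$ is an $\mathcal F$-martingale difference, and $u_t+U_t$ is predictable. By (a), $A_t$ lies in any fixed neighborhood of $[-1/2,1/2]$ with probability $1-o(1)$.

Take a smooth, compactly supported $f$ that equals $-\log\cos\omega_0z$ on such a neighborhood. There $f''=\omega_0^2+f'^2$. Expand $f(A_t)-f(A_{t-1})$ to second order, treating $R'_t$ by the Lipschitz bound, and average over time. With derivatives evaluated at $A_{t-1}$, we obtain

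$$2r'\langle f'\,(u+U)\rangle=\langle f''M^2\rangle+o(1). \tag{8}$$

*Step 3: averaging the variance.* Let $\sigma^2=a^2+(1+\kappa)^2c^2$. By (5),
$$\langle f''M^2\rangle=\sigma^2\langle f''\rangle+\langle f''\upsilon(Y)\rangle.$$

To bound the last term, divide time into blocks of length $\lceil\sqrt k\rceil$. Since $\langle|A_t-A_{t-1}|\rangle=O(1/k)$, freezing $f''$ at the start of each block changes the term by $O(k^{-1/2})$. Each $\upsilon(Y_t)$ is a bounded $\mathcal Y$-martingale difference plus $O(\sqrt{D_t})$. So the mean absolute value of its block averages, averaged over blocks, is $O(k^{-1/4})$. Hence $\langle f''\upsilon(Y)\rangle=o(1)$.

Equation (8) now gives

$$\sigma^2\big(\omega_0^2+\|f'\|_2^2\big)-o(1)\le2r'\langle f'\,(u+U)\rangle\le\sigma^2\|f'\|_2^2+\frac{r'^2}{\sigma^2}\|u+U\|_2^2.$$

Thus $\|u+U\|_2\ge(\omega_0-o(1))\sigma^2/r'$. Subtract the bound on $\|U\|_2$. Then let $\omega_0,\omega\to\pi$ and $v\downarrow b^2+\kappa^2c^2$, to get

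$$\liminf r\|u\|_2\ge\pi\Big(\frac{a^2}{1+\kappa}-\frac{b^2}{\kappa}+c^2\Big).$$

If $a>b$, take $\kappa=b/(a-b)$. Otherwise let $\kappa\to\infty$. ∎

## VI. Upper Bounds

We first build an encoder with private randomness and a private register, and then remove both.

### A. Reducing the Variance with Feedback

Write $\psi=\mathbb E[f_0(X)|Y]$. For small $|u|$ put $p_u=p(1+uf_0/b^2)$. Its output law is $q_u=q(1+u\psi/b^2)$. Under this input,

$$\mathbb E\psi=u,\qquad\mathbb E\chi=0,\qquad\mathbb Eh=-u,\qquad D(q_u\|q)=\frac{u^2}{2b^2}+O(|u|^3). \tag{9}$$

Let $\phi=\chi+\frac{a-b}{b}\psi$, so that $\|\phi\|^2=V$.

**Lemma VI.1.** *For every $\varepsilon>0$ there is a frame length $m$ such that, for all sufficiently small $|u|$, some randomized causal feedback encoder on $m$ channel uses has these properties:*

1. *Each $X_i$ has law $p_u$, and $Y^m$ has law $q_u^m$.*
2. *$\mathbb E\big(\sum_{i\le m}[h_i-\phi(Y_i)]\big)^2\le\varepsilon m$.*
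3. *$\mathbb P(y^m|w^m)\le e^{\varepsilon m}q_u^m(y^m)$ for all $w^m,y^m$.*

The proof is in Appendix B.

### B. Removing Private Randomness and Memory

A *machine* has a private state $\Sigma_i$, with $\Sigma_0$ fixed. At time $i$ it draws $(X_i,\Sigma_i)$ from a law that depends on $(i,\Sigma_{i-1},W_i,Y^{i-1})$. For a machine, define

$$T_t=\sum_{i\le t}h_i+\log\frac{\mathbb P(Y^t)}{q^t(Y^t)}.$$

**Lemma VI.2.** *Fix $m$ and $\varepsilon>0$, and let $n=mk^4$. Suppose a machine with $k^{O(1)}$ states satisfies:*

1. *With probability $1-O(1/n)$, $|T_t-T_j|\le(H-3\varepsilon)k$ for all $0\le j,t\le n$.*
2. *For $k\le t\le n$ and all conditioning values of positive probability,*
$$\mathbb P(y_{t-k+1}^t\,|\,\Sigma_{t-k},y^{t-k},w_{t-k+1}^t)\le e^{2\varepsilon k}\,\mathbb P(y_{t-k+1}^t\,|\,y^{t-k}).$$

*Then $n\Delta_{k+1}\le\theta D(P_{Y^n}\|q^n)+O(k)$, where $P_{Y^n}$ is the output law of the machine.*

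The proof is in Appendix C. The window encoder there reconstructs its own forgotten past from the window and the feedback.

### C. Controlling and Hiding the Backlog

Fix $\omega>\pi$. Then fix $\varepsilon>0$ with $4\varepsilon<(1-2z_*)H$, and take $m$ from Lemma VI.1. Put $V_\varepsilon=(\sqrt V+2\sqrt\varepsilon)^2$.

Our machine runs for $k^4$ frames and keeps a register $z_j$, with $z_0=0$. In frame $j$ it uses the encoder of Lemma VI.1 with

$$u_j=\frac{V_\varepsilon}{r}\big(g(z_{j-1})+\varpi_j\big).$$

After the frame it adds $(T_{jm}-T_{(j-1)m})/r$ to the register and rounds to a multiple of $k^{-10}$. It then applies the reset rule of Lemma IV.2 with $\rho=r$. The update uses the output law only through time $jm$, so the definition is recursive.

The *plain* machine has $\varpi_j=0$.

The *dithered* machine, used when $a<b$, has parameters $\tau\in(0,1)$ and $\delta=\tau^4$. It groups the frames into slots of $2\lfloor\tau r^2/(2mV)\rfloor$ frames. A complete slot is *active* if $|z|\le2/5$ at its start. In an active slot the machine tosses a private fair sign $\varsigma$. It sets $\varpi_j=\varsigma\delta$ in the first half of the slot and $\varpi_j=-\varsigma\delta$ in the second half. Elsewhere $\varpi_j=0$.

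If the sign were public, the dither would add about $V\delta^2\tau/(2b^2)$ to the output divergence in each active slot. Keeping the sign private saves more than that.

**Lemma VI.3.** *Suppose $a<b$. There are $\tau,\gamma_0>0$ such that the following holds for all sufficiently small $\omega-\pi$ and $\varepsilon$, and then all sufficiently large $k$. Given any past that makes a slot active, the mutual information between $\varsigma$ and the outputs of that slot is at least*

$$\frac{V\delta^2\tau}{2b^2}+2\gamma_0.$$

The proof is in Appendix D.

**Theorem VI.4.** *Under (A1)–(A3), $\limsup k^2\Delta_k\le\pi^2K$. The inequality is strict if $a<b$.*

*Proof.* The reset rule ensures $|u_j|\le\bar u=O(k^{-1}\log^4k)$. Given the past outputs, the law of an output frame is a mixture of laws $q_u^m$ with $|u|\le\bar u$. Its log-likelihood ratio $\lambda_j$ against $q^m$ is therefore $O(\bar u)$, with mean $O(\bar u^2)$ under $q^m$. Replacing $q^m$ by $q_{u_j}^m$ changes this mean by $O(\bar u^2)$. Thus

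$$|\lambda_j|=O(\bar u),\qquad\mathbb E[\lambda_j\,|\,\text{entire past}]=O(\bar u^2). \tag{10}$$

Let $N_j$ be $\sum_{\text{frame}}h_i+mu_j+\lambda_j$ plus $r$ times the rounding error. By (9), (10) and Lemma VI.1, it satisfies the hypotheses of Lemma IV.2 with $v=mV_\varepsilon$ and $U_j=mu_j$.

We next check the hypotheses of Lemma VI.2. The machine has polynomially many states. With probability $1-O(k^{-6})$ there is no reset, and then $|T_t|\le z_*r+O(1)$ for all $t$. This gives hypothesis 1.

For hypothesis 2, apply Lemma VI.1(3) in each complete frame and (A1) in the two partial frames. The ratio of the two probabilities is at most $O(1)\,e^{\varepsilon k}(1+O(\bar u))^k$. This is less than $e^{2\varepsilon k}$ for large $k$.

It remains to bound the divergence. For the plain machine, the chain rule, convexity, (9) and Lemma IV.2(1) give

$$D(P_{Y^n}\|q^n)\le\sum_jm\,\mathbb ED(q_{u_j}\|q)\le n\,\frac{V_\varepsilon^2\omega^2+o(1)}{2b^2r^2}.$$

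Apply Lemma VI.2, and let $\varepsilon\to0$ and $\omega\to\pi$. This proves the first claim.

For the dithered machine, apply the chain rule by slots. By convexity, conditioning on the entire past at the start of a slot can only increase that slot's divergence. Given that past, the divergence equals the divergence conditional on $\varsigma$, minus the mutual information in Lemma VI.3. The divergence conditional on $\varsigma$ is at most the sum of $m\,\mathbb ED(q_{u_j}\|q)$ over the slot.

Let $n_a$ be the expected number of active slots. Lemma IV.2(1) gives

$$D(P_{Y^n}\|q^n)\le\frac{V_\varepsilon^2}{2b^2r^2}\Big(n\omega^2+o(n)+n_a\frac{\delta^2\tau r^2}{V}\Big)-n_a\Big(\frac{V\delta^2\tau}{2b^2}+2\gamma_0\Big).$$

For small $\varepsilon$, the coefficient of $n_a$ is at most $-\gamma_0$. By Lemma IV.2(3), $n_a\ge(1-o(1))\,nV/(3\tau r^2)$. Taking the same limits as before,

$$\limsup_{k\to\infty}k^2\Delta_k\le\pi^2K-\frac{\theta\gamma_0V}{3\tau H^2}.\qquad∎$$

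## VII. Examples

Consider an additive channel $Y=X+N$ on a finite cyclic group, satisfying (A1) and (A2). Its matrix is invertible, so $\mathcal N=\{0\}$ and $\psi(y)=-\log q(y)-H(Y)$.

Let $V_W,V_N,V_Y$ be the variances of the self-informations of $W$, $N$ and $Y\sim q$. Then

$$a^2=V_W+V_N,\qquad b^2=V_Y,\qquad c=0.$$

### A. Bernoulli Source and Binary Symmetric Channel

Let $\eta(x)=x$, and let $h_2$ be the binary entropy function. Take a source parameter $w$ and a crossover probability $p_e$, both in $(0,1/2)$, with $h_2(w)+h_2(p_e)<\log2$.

Define $t_0<1/2$ by $h_2(t_0)=h_2(w)+h_2(p_e)$. Then (A1) and (A2) hold with $q(1)=t_0$ and $\alpha_0=(1-2p_e)\log\frac{1-t_0}{t_0}$.

With $l=\log\frac{1-t}{t}$, the ratio of entropy to self-information variance for a Bernoulli($t$) variable is

$$\frac1{(1-t)\,l}+\frac{-\log(1-t)}{t(1-t)\,l^2}.$$

This is strictly increasing on $(0,1/2)$. Since $w,p_e<t_0$ and the entropies add, $V_W+V_N>V_Y$. Hence, for every such pair and every $\alpha\in(0,\alpha_0)$,

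$$\lim_{k\to\infty}k^2\Delta_k=\frac{\pi^2\alpha}{2\alpha_0}\cdot\frac{\big(\sqrt{V_W+V_N}-\sqrt{V_Y}\big)^4}{V_Y\,h_2(w)^2}>0.$$

For $w=0.1$ and $p_e=0.02$ we get $V\approx0.056$. The variance of $h$ itself is about $0.92$.

### B. Fair Bits and the Ternary Symmetric Channel

Let the source be fair bits, and let $\eta(x)=1\{x\ne0\}$. Let the error probability increase from zero to the value at which the capacity is $\log2$. In the interior of this range, (A1) and (A2) hold with $p$ of the form $(1-2t,t,t)$, where $0<t<1/3$.

As the error probability tends to zero, $a\to0$ while $b$ has a positive limit. There the constant is positive but strictly below $\pi^2K$.

At the other end of the range $q$ tends to the uniform law, so $b\to0$ while $a$ stays positive. There the constant is exactly $\pi^2K$.

By continuity, some intermediate channel has $a=b$. For that channel $\Delta_k=o(k^{-2})$.

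## VIII. Discussion and Conclusion

The sequential information gain cost rewards information about the current state only. Mutual information also rewards information about symbols that have left the state. Under (A1)–(A3) with $V>0$, enlarging the state to $k$ symbols closes the difference at exactly the order $k^{-2}$.

When $a\ge b$, the leading constant is that of a fully observed drift control problem with variance $V$. When $a<b$, the encoder benefits from the decoder's uncertainty about the backlog.

Two questions remain open. For $a<b$ we have not determined the constant, nor shown that $k^2\Delta_k$ converges. For $V=0$ we have shown only that $\Delta_k=o(k^{-2})$.

## Appendix A: Proof of Lemma IV.2

Let $g$ solve

$$g'=\omega^2+g^2(1+\vartheta g^2)^{-1/4},\qquad g(0)=0.$$

The solution blows up at $\pm z_*$, where
$$z_*=\int_0^\infty\frac{ds}{\omega^2+s^2(1+\vartheta s^2)^{-1/4}}.$$
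As $\vartheta\downarrow0$, $z_*$ tends to $\pi/(2\omega)<1/2$. Choose $\vartheta\in(0,\omega-\pi]$ with $z_*<1/2$. Continuous dependence on parameters gives the convergence to $\pi\tan\pi z$.

We have $g'\le\omega^2+g^2$ and $zg(z)\ge\pi^2z^2$. At a small distance $d$ from an endpoint,

$$G\asymp d^{-1},\qquad|g|\asymp d^{-2},\qquad g'\asymp d^{-3},\qquad|g''|=O(d^{-4}).$$

On $\{G\le\log^2\rho\}$, the distance $d$ is thus at least of order $\log^{-2}\rho$. This gives the bound on $|U_j|$. A step has size $O(1/\rho)$, so it stays in the domain, and $g,g',g''$ are polylogarithmic in $\rho$ along it.

Apply Taylor's formula to the convex functions $G$, $e^G$ and $z^2$. Before any reset, their conditional mean increments are at most $v/(2\rho^2)$ times, respectively,

$$g'-2g(g+\varpi)+o(1)\ \le\ \omega^2+\varpi^2-(g+\varpi)^2+o(1),$$

$$e^G\big(g'-g^2+2|g|+o(1)\big)\ \le\ O(1),$$

$$2-4z(g+\varpi)+o(1)\ \le\ 4-4\pi^2z^2+o(1).$$

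The second bound holds because $g'-g^2+2|g|\to-\infty$ at the endpoints. A reset decreases all three functions.

Summing the first bound and using $G\ge0=G(z_0)$ proves (1). Each reset lowers $e^G$ by at least $e^{\log^2\rho}-1$, so summing the second bound proves (2). The third bound gives $\mathbb Ez_j^2\le\pi^{-2}+o(1)$ by induction. Since $\pi^{-2}/(2/5)^2<2/3$, Markov's inequality proves (3). ∎

## Appendix B: Proof of Lemma VI.1

*A decomposition of $h$.* The function $\mathbb E[h|Y]-\phi$ is orthogonal to $\mathcal N$. It therefore equals $\mathbb E[f(X)|Y]$ for some centered $f$. Put $\gamma=f+\phi-h$. Then

$$h-\phi=f-\gamma,\qquad\mathbb E[\gamma|Y]=0.$$

We claim that $\|\gamma\|=\|f\|$. Conditioning first on $X$ and then on $Y$ gives $\mathbb E[fh]=-\mathbb E[f\psi]=-\mathbb E[(h-\phi)\psi]$. Since $\gamma$ is orthogonal to $\phi$, we also have $\|f-h\|^2=\|\gamma\|^2+\|\phi\|^2$. Therefore

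$$\|\gamma\|^2-\|f\|^2=\|h\|^2-2\mathbb E[fh]-\|\phi\|^2=\|h+\psi\|^2-\|\phi+\psi\|^2.$$

Both terms on the right equal $a^2+c^2$, which proves the claim.

*The encoder.* Use $d$ rounds of length $\ell$, so that $m=d\ell$. Let $F_j$ and $\Gamma_j$ be the sums of $f$ and $\gamma$ over round $j$. The inputs of round 1 have law $p_u^\ell$. After round $j$ the encoder proceeds as follows.

1. It takes the conditional law of $\Gamma_j$ given that round's outputs, computed under $(P_W\times p_u\times P)^\ell$. It forms the quantile rank $\Theta$ of $\Gamma_j$ in this law, randomizing at atoms.
2. It divides $[0,1]$ into $\ell$ equal intervals and draws $\Theta'$ uniformly from the one containing $\Theta$.
3. It sets $F_{j+1}$ to the $\Theta'$-quantile of $\sum_{i\le\ell}f(X_i)$ under $p_u^\ell$. It draws the next inputs from $p_u^\ell$ conditioned on that sum.

Suppose that the triples of round $j$ are i.i.d. with law $P_W\times p_u\times P$ and independent of the earlier outputs. Then $\Theta$, and hence $\Theta'$, is uniform and independent of all outputs so far. So round $j+1$ has the same property. This proves (1) by induction.

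Given the source and all earlier rounds, $\Theta'$ has density at most $\ell$. So the next output block has conditional law at most $\ell\,q_u^\ell$. This proves (3) once $\log\ell\le\varepsilon\ell$.

*The error.* Take $u=0$ and let $\ell\to\infty$. The variable $F_{j+1}/\sqrt\ell$ converges to $N(0,\|f\|^2)$ in law and in second moment.

Given the outputs, $\Gamma_j$ is a sum of independent, bounded, centered terms. So for almost every output sequence, the conditional law of $\Gamma_j/\sqrt\ell$ converges in the same sense to $N(0,\|\gamma\|^2)$.

The two Gaussian limits coincide. Both quantile functions therefore converge in $L^2[0,1]$ to the same function. The conditional second moments are bounded, so this convergence survives averaging over the outputs. Since $\Theta,\Theta'$ are uniform and $|\Theta-\Theta'|\le1/\ell$, we obtain $\|F_{j+1}-\Gamma_j\|=o(\sqrt\ell)$.

Finally,

$$\sum_{i\le m}[h_i-\phi(Y_i)]=F_1-\Gamma_d+\sum_{j<d}(F_{j+1}-\Gamma_j).$$

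Its norm divided by $\sqrt m$ is at most $2\|f\|/\sqrt d+\sqrt d\cdot o(1)$. Choose $d$ and then $\ell$ so that this is below $\sqrt\varepsilon/2$. For fixed $d$ and $\ell$, the norms of the terms on the right are continuous in $u$. This proves (2). ∎

## Appendix C: Proof of Lemma VI.2

Attach an independent uniform variable $\Omega(w^i)$ to every finite source string. Let the machine use $\Omega(W^i)$ for its draw at time $i$. This leaves the joint law of source, states, inputs and outputs unchanged.

Given $\Omega$, every string $w^t$ determines inputs $x_i(w^i,Y^{i-1})$. Define its weight

$$\Lambda(w^t)=\prod_{i\le t}P_W(w_i)\,P\big(Y_i\,|\,x_i(w^i,Y^{i-1})\big).$$

The true string has weight $e^{-T_t}\mathbb P(Y^t)$, where $\mathbb P$ averages over $\Omega$. Let $\hat W^t$ be a heaviest string ending in $S_t$. For $t\le k$ it equals $W^t$.

*The error probability.* For $0\le j<t-k$, let $B_{j,t}$ be the total weight of the strings that end in $S_t$ and first differ from $W^t$ at time $j+1$.

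Condition on the source, the outputs and the variables $\Omega$ along the true string, and call this information $\mathcal T$. The remaining variables $\Omega$ are still independent and uniform. Averaging over them amounts to running the machine afresh from the state $\Sigma_j$.

Sum over the symbols at times $j+1,\dots,t-k$, and use hypothesis 2 for the last $k$ steps. This gives

$$\mathbb E[B_{j,t}|\mathcal T]\le\Lambda(W^j)\;\mathbb P(Y_{j+1}^{t-k}|\Sigma_j,Y^j)\;\mathbb P(S_t)\;e^{2\varepsilon k}\,\mathbb P(Y_{t-k+1}^t|Y^{t-k}).$$

The second factor is at most $\mathbb P(Y_{j+1}^{t-k}|Y^j)/\mathbb P(\Sigma_j|Y^j)$. By Markov's inequality,

$$\mathbb P\big(B_{j,t}\ge\Lambda(W^t)\,\big|\,\mathcal T\big)\le\frac{e^{T_t-T_j+2\varepsilon k}\,\mathbb P(S_t)}{\mathbb P(\Sigma_j|Y^j)}.$$

By Hoeffding's inequality, $\mathbb P(S_t)\le e^{-(H-\varepsilon/2)k}$ for all $k\le t\le n$, except with exponentially small probability. On this event and the event in hypothesis 1, the numerator is at most $e^{-\varepsilon k/2}$. The mean of $1/\mathbb P(\Sigma_j|Y^j)$ is at most the number of states. A union bound over $j$ and $t$ shows that $\hat W^t=W^t$ for all $t\le n$ with probability $1-O(1/n)$.

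*The window encoder.* At time $t+1$, compute $\hat W^t$ from $(S_t,Y^t,\Omega)$. Then send the input that the machine assigns to the string $(\hat W^t,W_{t+1})$. For fixed $\Omega$, this is a deterministic $(k+1)$-window encoder.

Driven by the same channel noise, it agrees with the machine throughout, except with probability $O(1/n)$. The two expected total input costs therefore differ by $O(1)$. For the window encoder, Fano's inequality gives

$$H(W^n|Y^n,\Omega)\le H(S_n)+H(W^n|S_n,Y^n,\Omega)=O(k).$$

For the machine, (2) gives

$$\mathbb ET_n=D(P_{Y^n}\|q^n)-\alpha_0\sum_i(\mathbb E\eta(X_i)-L).$$

We always have $|T_n|=O(n)$, so hypothesis 1 gives $|\mathbb ET_n|=O(k)$. The average over $\Omega$ of $J_n-n(\alpha L-H)$ is thus at most $\theta D(P_{Y^n}\|q^n)+O(k)$. Some value of $\Omega$ does at least as well, and $\Delta_{k+1}$ is an infimum over horizons. ∎

## Appendix D: Proof of Lemma VI.3

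Let $\bar g$ be a smooth, compactly supported function equal to $\pi\tan\pi z$ on $[-0.45,0.45]$. Let $\iota_t=1$ on $[0,\tau/2)$ and $\iota_t=-1$ on $[\tau/2,\tau]$. In Steps 1 and 2, all constants are uniform in $\tau,\delta\le1$ and $|z_0|\le2/5$.

*Step 1: a diffusion model.* For independent standard Brownian motions $B_1,B_2$, consider

$$d\Psi=\mu\,dt+\frac b{\sqrt V}\,dB_1,\qquad d\Xi=\frac c{\sqrt V}\,dB_2,$$

$$dz=d\Xi+\frac{a-b}{b}\,d\Psi-\frac ab\,\mu\,dt,\qquad\mu=\bar g(z)+\varsigma\delta\iota_t. \tag{11}$$

The observation is the path $(\Psi,\Xi)$ on $[0,\tau]$.

For a fixed observation, (11) determines paths $z^\pm,\mu^\pm$ for $\varsigma=\pm1$, and paths $z^0,\mu^0$ for $\delta=0$. Gronwall's inequality gives, uniformly over observations,

$$z^\pm=z^0\pm\delta s+O(\delta^2),\qquad\mu^\pm-\mu^0=\pm\delta(\iota+\bar g's)+O(\delta^2).$$

Here $\bar g'$ is evaluated at $z^0$, and $s$ solves

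$$\dot s=-\frac ab(\iota+\bar g's),\qquad s_0=0. \tag{12}$$

Let $\mathbb E_0$ refer to the model with $\delta=0$, and let $L_\pm$ be the likelihood ratios of the two signs against it. The drifts are bounded, so Girsanov's formula gives, in every $L^p$ with $p<\infty$,

$$L_\pm=1\pm\delta\frac{\sqrt V}{b}\int_0^\tau(\iota+\bar g's)\,dB_1+O(\delta^2).$$

Also $1/L_\pm$ is bounded in every such $L^p$. Pinsker's inequality, applied to the posterior of $\varsigma$, yields

$$I(\varsigma;\Psi,\Xi)\ge\frac14\mathbb E_0\frac{(L_+-L_-)^2}{L_++L_-}=\frac{V\delta^2}{2b^2}\,\mathbb E_0\!\int_0^\tau(\iota+\bar g's)^2dt+O(\delta^3). \tag{13}$$

*Step 2: the sign of the gain.* From (12),

$$s_t=-\frac ab\min(t,\tau-t)+O(\tau^2),\qquad(\iota+\bar g's)^2-1=-\frac ba\,\bar g'\,\frac{d(s^2)}{dt}-\bar g'^2s^2.$$

Under $\mathbb E_0$, the process $z^0$ has generator $\mathcal L=\frac12\partial^2-\bar g\,\partial$. Since $s_\tau^2=O(\tau^4)$, Itô's formula for $\bar g'(z^0)s^2$ gives

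$$\mathbb E_0\!\int_0^\tau\big[(\iota+\bar g's)^2-1\big]dt=\mathbb E_0\!\int_0^\tau s^2\Big[\frac ba\,\mathcal L\bar g'-\bar g'^2\Big]dt+O(\tau^4).$$

On $[-0.45,0.45]$ we have $\bar g'=\pi^2+\bar g^2$. Differentiating twice gives $\mathcal L\bar g'=\bar g'^2\ge\pi^4$ there. Under each of the three models, the process leaves this interval before time $\tau$ with probability $O(e^{-C/\tau})$, for some $C>0$.

Because $a<b$, the last display is at least

$$\Big(\frac ba-1\Big)\frac{\pi^4a^2}{12b^2}\,\tau^3-O(\tau^4).$$

With $\delta=\tau^4$, (13) now gives a constant $C_1>0$ such that, for all small $\tau$,

$$I(\varsigma;\Psi,\Xi)\ge\frac{V\delta^2\tau}{2b^2}+C_1\tau^{11}. \tag{14}$$

*Step 3: passage to the machine.* Fix a small $\tau$ and put $\gamma_0=C_1\tau^{11}/5$. Suppose the lemma fails. Then it fails along a sequence with $\omega\to\pi$ and $\varepsilon\to0$, in which $k$ grows as fast as we wish and the starting register values converge.

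Within the slot, modify the machine by omitting resets and by using $\bar g$ in place of $g$ outside $[-0.45,0.45]$. Keep $\lambda_j$ as the same function of the outputs, so that (10) still holds. Let each channel use take time $V/r^2$, and put

$$\Psi=r^{-1}\sum\psi(Y_i),\qquad\Xi=r^{-1}\sum\chi(Y_i).$$

By (9) and Lemma VI.1, the frame sum of $h-\phi$ has conditional mean $-(a/b)mu_j$ and conditional variance at most $\varepsilon m$. By Doob's inequality, its centered part contributes $O(\sqrt\varepsilon)$ in $L^2$ to the register, uniformly over the slot. By (10), the contribution of the $\lambda_j$ also vanishes, as does that of rounding.

Martingales whose jumps vanish uniformly, and whose predictable covariations converge to a deterministic linear function of time, converge weakly to the corresponding Brownian motion [20, Thm. 7.1.4]. This applies to the martingale parts of $\Psi$ and $\Xi$, whose limiting covariance is $\operatorname{diag}(b^2,c^2)/V$. By Gronwall's inequality, $(\Psi,\Xi,z)$ therefore converges weakly to the solution of (11), for each value of $\varsigma$.

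Relative entropy is jointly lower semicontinuous under weak convergence [21, Lemma 1.4.3], and hence so is mutual information. By data processing, the mutual information between $\varsigma$ and the modified machine's outputs has lower limit at least the right side of (14).

The original and modified machines agree until the register leaves $[-0.45,0.45]$. The probability $\epsilon_0$ of this event has upper limit $O(e^{-C/\tau})$. Revealing whether it occurs shows that the two mutual informations differ by at most $h_2(\epsilon_0)+\epsilon_0\log2$. For small $\tau$ this is eventually below $C_1\tau^{11}/2$. The remaining gain exceeds $2\gamma_0$, a contradiction. ∎
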